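# Optimal estimation of error variance in nonparametric regression when only the order of a random design is used

Claude

*Autonomous unpublished manuscript*

**Abstract**

Most differenced estimators of error variance use the design points only to sort the responses. The best accuracy of estimators with this property is determined for a univariate random design whose density is bounded away from zero. When the mean is Hölder continuous of order $0<s<1/4$ and the errors are i.i.d. with bounded fourth moment, the minimax mean square error is of exact order $(n\log n)^{-4s}$. An explicit alternating combination of lagged Rice estimators attains this rate. The matching lower bound covers every function of the sorted responses, and it holds already for the uniform design and normal errors. Nonnegative definite quadratic forms in the sorted responses achieve only $n^{-4s}$. A second-order limit is also obtained. With normal errors and an unknown design density between $1/2$ and $2$, the smallest worst-case excess over the efficiency bound is of order $n^{-8/5}$, whether the mean is Lipschitz or is known to be the identity function.

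*Keywords:* Difference sequence; Laguerre polynomial; Minimax lower bound; Moment matching; Quadratic form; Random design

## 1. Introduction

Let $x_1<\cdots<x_n$ be the ordered values of $n$ independent draws from a density $f$ on $[0,1]$, and suppose that

$$y_i=m(x_i)+\epsilon_i\quad(i=1,\ldots,n).\tag{1}$$

The errors are i.i.d., independent of the design, and have mean zero and variance $\sigma^2$. The target is $\sigma^2$, and the mean function $m$ is a nuisance parameter.

Differenced estimators remove $m$ by comparing neighbouring entries of $Y=(y_1,\ldots,y_n)^{\mathrm T}$. Rice (1984) used the case $l=1$ of

$$\hat\sigma_R^2(l)=\frac1{2(n-l)}\sum_{i=1}^{n-l}(y_{i+l}-y_i)^2.\tag{2}$$

Hall et al. (1990) optimized over longer difference sequences, and Tong and Wang (2005) combined several lags in (2). For the equidistant design and a smooth mean, Wang and Yu (2017) constructed bias-corrected sequences whose mean square error (MSE) under normal errors is $2\sigma^4/n+O(n^{-3/2})$. Later refinements include Dai et al. (2017) and Dai et al. (2022).

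In their equidistant form, all these estimators are functions of $Y$ alone. We call any measurable function of $Y$ an *order-based* estimator. It can be computed under every design, even if only the ranks of the covariate were recorded. Wang and Yu (2017, Section 7) point out that sequences adapted to unequal spacings are hard to analyse, and they offer their equidistant choice of difference order as a benchmark. This raises the question of how much can be achieved under a random design without using the spacings.

Two rates are known for a mean that is Hölder continuous of order $s<1/4$. For the equidistant design the minimax MSE is of order $n^{-4s}$ (Wang et al., 2008). For a random design, selecting unusually close pairs of design points gives $n^{-8s/(4s+1)}$ (Robins et al., 2008; Shen et al., 2020). Lower bounds over classes of random designs are given by Shen et al. (2020) and Aronow and Lopatto (2026). The latter paper and Dobriban et al. (2026) also improve the multivariate rates. An order-based estimator cannot tell which pairs are close, so one might expect it to be limited to $n^{-4s}$. We show that its best rate is instead $(n\log n)^{-4s}$.

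**Table 1.** Optimal order of the worst-case MSE for $0<s<1/4$.

| Design | Estimators allowed | Order | Source |
|---|---|---|---|
| Equidistant | All | $n^{-4s}$ | Wang et al. (2008) |
| Random | All, design values observed | $n^{-8s/(4s+1)}$ | Shen et al. (2020) |
| Random | Nonnegative definite forms in $Y$ | $n^{-4s}$ | Theorems 1 and 2 |
| Random | All order-based | $(n\log n)^{-4s}$ | Theorems 2 and 3 |

The upper bound draws on two earlier ideas. The spectrum of a stationary process can be recovered from Poisson samples without the sampling times (Shapiro and Silverman, 1960), and Masry (1980) estimated it by orthogonal series. In species sampling, the alternating series of Good and Toulmin (1956), suitably smoothed, extrapolates from sample size $n$ to order $n\log n$ (Orlitsky et al., 2016). The lower bound uses moment matching and duality, as in Lepski et al. (1999); moment matching was applied to variance estimation by Wang et al. (2008). The new step is to match joint moments at unobserved design points exactly, with mean functions that oscillate no faster than order $n\log n$. To our knowledge, neither bound has previously been obtained for order-based estimation of $\sigma^2$.

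Section 2 treats nonnegative definite forms, Section 3 constructs the estimator, and Section 4 gives the general lower bound. Section 5 turns to smooth means and the second-order term of the MSE. Section 6 contains some discussion, and four appendices contain the proofs.

We use the following notation. The class $\mathcal H(s,L)$ consists of the functions on $[0,1]$ with $|m|\le L$ and $|m(x)-m(x')|\le L|x-x'|^s$. Fix $L>0$, $0<f_0\le1$ and $M_4\ge12$.

- $\mathcal P_s$ is the family of models (1) with $m\in\mathcal H(s,L)$, $f\ge f_0$ and $\mathrm E\epsilon_1^4\le M_4$.
- $\mathcal N_s\subset\mathcal P_s$ is the subfamily with $f\equiv1$, normal errors and $\sigma^2\in[1,2]$.

We write $m_n=(m(x_1),\ldots,m(x_n))^{\mathrm T}$, $\mathrm i=\sqrt{-1}$, and TV for total variation distance. Positive constants $c,C$ do not depend on $n$ and may change between occurrences.

## 2. A limitation of the existing differenced estimators

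Wang and Yu (2017, Section 2) ask that a variance estimator be a normalized sum of squared error estimates. It then equals $Y^{\mathrm T}WY$ with $W$ nonnegative definite. Their three estimators have this form, as do those of Rice and of Hall et al. They object to the estimator of Tong and Wang because its matrix may be indefinite. Under a random design, nonnegative definiteness limits how far the bias can be reduced.

**Theorem 1.** *Let $0<s<1/4$. For every $n$ and every nonrandom nonnegative definite matrix $W$,*

$$\sup_{\mathcal N_s}\left|\mathrm E(Y^{\mathrm T}WY)-\sigma^2\right|\ge\min\left\{\frac12,\ \frac{L^2}{192\,(n+2)^{2s}}\right\}.$$

The theorem allows any difference order, any order of bias correction, sequences that vary with $i$, and averages over several sequences. All these estimators have worst-case MSE at least $cn^{-4s}$. Rice's estimator already attains this order, by Theorem 2 with $k=1$.

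## 3. Estimation methodology

An informal example suggests how to do better. Retain each observation independently with probability $p$. Consecutive retained observations are $l$ places apart with probability $p(1-p)^{l-1}$. Hence $\sum_l p(1-p)^{l-1}\hat\sigma_R^2(l)$ has roughly the bias of Rice's estimator at sample size $pn$. Taking $p>1$ in this formula imitates a larger sample. The weights then alternate in sign, and for large $p$ they must be damped.

We use binomial weights for this purpose. For $1\le k\le n/2$ define

$$\hat\sigma_k^2=\sum_{l=1}^kw_l\,\hat\sigma_R^2(l),\qquad w_l=(-1)^{l-1}\binom{k+3}{l+3}\Big/\binom{k+2}{3}.\tag{3}$$

The weights sum to one. They are $(1)$ for $k=1$, $(5/4,-1/4)$ for $k=2$, and $(3/2,-3/5,1/10)$ for $k=3$.

**Theorem 2.** *Let $0<s<1/4$. There is a constant $C$, depending only on $L$, $f_0$ and $M_4$, such that for $1\le k\le n/2$,*

$$\sup_{\mathcal P_s}\mathrm{MSE}(\hat\sigma_k^2)\le C\left\{(nk)^{-4s}+\frac{4^k}{n}\right\}.$$

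*If $k=\lceil\gamma\log_2n\rceil$ for a fixed $0<\gamma<1/2-2s$, the right side is $O\{(n\log n)^{-4s}\}$.*

Thus $k$ lags give the bias bound of a sample $k$ times as large. The variance bound grows exponentially in $k$, which leaves room for $k$ of order $\log n$.

**Remark 1.** The estimator needs no knowledge of $f$, $L$ or the error distribution, and one choice of $\gamma$ serves all $s<1/4-\gamma/2$.

**Remark 2.** Replacing $\hat\sigma_k^2$ by its positive part cannot increase the MSE. The loss in Theorem 1 therefore comes from the sum-of-squares form, and not from requiring a nonnegative estimate.

## 4. A lower bound for all order-based estimators

The estimator (3) uses only second moments of $Y$. Close pairs of design points also affect higher moments, so a nonquadratic estimator could conceivably recover more of the lost information. The main theorem shows that it cannot improve the rate.

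**Theorem 3.** *Let $0<s<1/4$. There is $c>0$, depending only on $s$ and $L$, such that for all sufficiently large $n$, every order-based estimator $\hat\sigma^2$ satisfies*

$$\sup_{\mathcal N_s}\mathrm{MSE}(\hat\sigma^2)\ge c\,(n\log n)^{-4s}.$$

**Corollary 1.** *For $0<s<1/4$, the minimax MSE among order-based estimators is of exact order $(n\log n)^{-4s}$, over both $\mathcal P_s$ and $\mathcal N_s$.*

In a fixed design, extra noise can be imitated by placing an independent bump at each design point. Here $m$ must be chosen independently of the design. Bumps of width $1/(n\log n)$ often contain two design points, and the resulting dependence is detectable. It has to be cancelled in all moments up to an order that grows as $s$ decreases, while the errors stay normal with constant variance.

The proof works with trigonometric mean functions. Their moments at exponentially spaced points are rational functions of the frequencies. Lemma 1 in Appendix C shows that such a function of degree $D$ attains half of its supremum at frequencies of order $D$. Independent noise appears in the limit of infinite frequency. A separation argument then shows that frequencies of order $D$ can reproduce a fixed number of moments of added noise on groups of up to $D$ points. Groups of size $O(\log n)$ turn out to suffice.

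## 5. The second-order term for smooth means

For a mean with $r$ derivatives, Hall and Marron (1990) obtained an excess MSE of order $n^{-8r/(4r+1)}$ over the efficiency bound. For order-based estimators under an unknown random design, the improvement stops at $r=1$.

Let $\mathcal Q$ be the family of models (1) with normal errors, $\sigma^2\in[1,2]$, $1/2\le f\le2$ and $m\in\mathcal H(1,1)$. Let $\mathcal Q_0$ be the subfamily with $m(x)=x$.

**Theorem 4.** *For all sufficiently large $n$, with infima taken over order-based estimators,*

$$cn^{-8/5}\le\inf_{\hat\sigma^2}\sup_{\mathcal Q_0}\left\{\mathrm{MSE}(\hat\sigma^2)-\frac{2\sigma^4}n\right\}\le\inf_{\hat\sigma^2}\sup_{\mathcal Q}\left\{\mathrm{MSE}(\hat\sigma^2)-\frac{2\sigma^4}n\right\}\le Cn^{-8/5}.$$

The reason is that the law of $Y$ depends on $m$ and the design distribution function $F$ only through $m\circ F^{-1}$. This function may be merely Lipschitz however smooth $m$ is. So in this setting the order $n^{-3/2}$ of Wang and Yu's second-order term can be improved to $n^{-8/5}$, and no order-based bias correction improves it further.

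## 6. Discussion

For $s<1/4$, discarding the spacings of a random design costs a power of $n$. The randomness of the design is still worth a factor $(\log n)^{4s}$ relative to the equidistant design. Among quadratic forms in $Y$, only indefinite ones, such as combinations of the Tong–Wang type, can gain this factor. This does not conflict with the theorems of Wang and Yu (2017), which concern smooth means and equidistant points.

The results determine rates and leave the best constants open. The weights (3) are meant for problems in which bias dominates, and no finite-sample advantage is claimed for smooth means. The lower bounds do not apply to estimators that use the spacings, such as the general form of Gasser et al. (1986).

## Appendix A. Proof of Theorem 1

Here and in Appendix C we use a standard fact. If the design is uniform and $\Gamma$ is an independent Gamma$(n+1,1)$ variable, then $\Gamma x_1,\ldots,\Gamma x_n$ are distributed as the first $n$ points of a unit-rate Poisson process.

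Take $\sigma^2=1$. The bias is $\mathrm{tr}(W)-1+b(m)$, where $b(m)=\mathrm E(m_n^{\mathrm T}Wm_n)\ge0$. Let $\beta$ be the supremum of $b$ over $\mathcal H(s,L)$. Since $b(0)=0$, the worst absolute bias is at least $\max\{|\mathrm{tr}(W)-1|,\beta/2\}$. We may therefore assume $\mathrm{tr}(W)\ge1/2$.

Let $m^*(x)=\cos(\Gamma x+\vartheta)$, where $\vartheta$ is independent and uniform on $[0,2\pi]$. Averaging over $\Gamma$, $\vartheta$ and the design gives

$$\mathrm E\{m^*(x_i)m^*(x_j)\}=\tfrac12\,\mathrm{Re}\,z^{|i-j|},\qquad z=(1-\mathrm i)^{-1}.$$

The symbol of the Toeplitz matrix $(\mathrm{Re}\,z^{|i-j|})$ is the average of two Poisson kernels of radius $|z|=2^{-1/2}$. Its eigenvalues are thus at least $(1-|z|)/(1+|z|)>1/6$. As $W$ is nonnegative definite, $\mathrm E\,b(m^*)\ge\mathrm{tr}(W)/12\ge1/24$.

On the other hand, $m^*\in\mathcal H(s,2(1+\Gamma)^s)$. Homogeneity of $b$ and Jensen's inequality give

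$$\mathrm E\,b(m^*)\le4\beta L^{-2}\,\mathrm E(1+\Gamma)^{2s}\le4\beta L^{-2}(n+2)^{2s}.$$

Hence $\beta/2\ge L^2(n+2)^{-2s}/192$. ∎

## Appendix B. Proof of Theorem 2

The identity $\sum_{j=0}^3(-1)^j\binom{k+3}j=-\binom{k+2}3$ gives $\sum_lw_l=1$. Also

$$\sum_l|w_l|\le2^{k+3}\Big/\binom{k+2}3\le48\cdot2^kk^{-3}.\tag{B.1}$$

*Bias.* The variables $U_i=F(x_i)$ are uniform order statistics, and $g=m\circ F^{-1}$ has Hölder constant at most $L_0=Lf_0^{-s}$. Put

$$h(t)=\frac1{2(1-t)}\int_0^{1-t}\{g(u+t)-g(u)\}^2du,\qquad\text{so that}\quad 0\le h(t)\le\tfrac12L_0^2t^{2s}.$$

The densities of $(U_i,U_{i+l})$ at $(u,u+t)$ add up over $i$ to $n(n-1)\binom{n-2}{l-1}t^{l-1}(1-t)^{n-l-1}$. Indeed, exactly $l-1$ of the other $n-2$ points must fall between $u$ and $u+t$. Therefore

$$\mathrm E\hat\sigma_R^2(l)-\sigma^2=\int_0^1h(t)\,\frac{n!\,t^{l-1}(1-t)^{n-l}}{(l-1)!\,(n-l)!}\,dt=\mathrm Eh(U_l).$$

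The variable $-n\log(1-U_l)$ is a sum of independent exponentials with rates $1-j/n$, $0\le j<l$. The exponential density with rate $1-x$ is at least $1-x$ times that with rate one, so these two laws are within $x$ in TV. The sum is consequently within $l^2/(2n)$ of the Gamma$(l,1)$ law. By (B.1),

$$|\mathrm{bias}(\hat\sigma_k^2)|\le\frac{L_0^2}{2n^{2s}}\int_0^\infty u^{2s}|\kappa(u)|\,du+\frac{12L_0^2\,2^k}n,\tag{B.2}$$

where

$$\kappa(u)=\sum_{l=1}^kw_l\frac{e^{-u}u^{l-1}}{(l-1)!}=e^{-u}\mathscr L_{k-1}^{(4)}(u)\Big/\binom{k+2}3$$

and $\mathscr L_{k-1}^{(4)}$ is the generalized Laguerre polynomial. Formula (5.4.1) of Szegő (1975) gives

$$e^{-u}\mathscr L_{k-1}^{(4)}(u)=\frac{u^{-2}}{(k-1)!}\int_0^\infty e^{-t}t^{k+1}J_4(2\sqrt{tu})\,dt.$$

The Bessel function satisfies $|J_4(x)|\le\min\{(x/2)^4/24,\,1\}$ for real $x$. Hence

$$|\kappa(u)|\le\min\left\{\frac{k+3}4,\frac6{(k+2)u^2}\right\}\le\min\left\{k,\frac6{ku^2}\right\}.$$

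Splitting at $u=1/k$, the integral in (B.2) is at most $k^{-2s}\{1+6/(1-2s)\}\le13k^{-2s}$.

*Variance.* Given the design, each summand of (2) has bounded variance and shares an error with at most two other summands. The conditional variance of $\hat\sigma_R^2(l)$ is thus at most $C/n$. Its conditional mean is $\sigma^2+S/\{2(n-l)\}$, where $S=\sum_i\{m(x_{i+l})-m(x_i)\}^2$.

Deleting one design point removes at most $l+1$ terms from $S$ and creates at most $l$, each lying in $[0,L^2]$. Replacing one of the $n$ independent draws therefore changes $S$ by at most $2(l+1)L^2$. The Efron–Stein inequality gives $\mathrm{var}(S)\le Cnl^2$, so $\mathrm{var}\{\hat\sigma_R^2(l)\}\le Cl^2/n$.

By Minkowski's inequality and (B.1), $\mathrm{var}(\hat\sigma_k^2)\le C4^k/n$. Together with (B.2) this proves the bound. For the stated $k$ we have $4^k/n\le4n^{2\gamma-1}$ and $2\gamma-1<-4s$. ∎

## Appendix C. Proof of Theorem 3

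### C.1. An inequality for rational functions

Let $\mathcal A$ be the set of nonzero linear forms on $\mathbb R^d$ with coefficients in $\{-1,0,1\}$. For $\ell\in\mathcal A$ put $z_\ell(\omega)=\{1-\mathrm i\,\ell(\omega)\}^{-1}$.

**Lemma 1.** *There is $C_d\ge1$, depending only on $d$, with the following property. If $D\ge1$ is an integer and $\Phi$ is a polynomial of degree at most $D$ in the functions $z_\ell$, then*

$$\sup_{\omega\in\mathbb R^d}|\Phi(\omega)|\le2\sup_{\|\omega\|_\infty\le C_dD}|\Phi(\omega)|.$$

Step 2 of the proof is the classical Blaschke product argument behind Bernstein inequalities for rational functions; see Borwein and Erdélyi (1996) for sharp one-variable inequalities.

*Proof.* Let $A=\sup_{\mathbb R^d}|\Phi|$, which is finite because $|z_\ell|\le1$, and let $J=|\mathcal A|$. For $S\subset\mathcal A$, let $V_S$ be the common kernel of the forms in $S$. Choose $v_S\in V_S$ such that $|\ell(v_S)|\ge1$ for every $\ell\in\mathcal A$ that is not identically zero on $V_S$. By equivalence of norms, there is $b=b(d)\ge1$ such that

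$$\max_{\ell\in\mathcal A}|\ell(u)|\le b\max_{\ell\in S}|\ell(u)|\qquad\text{for all }S\text{ and all }u\in V_S^\perp.$$

For empty $S$ we have $u=0$, and the right side is read as zero. Set $\eta=1/(8e)$ and $M=8(b+J)/\eta$.

*Step 1: separating the scales.* Fix $\omega$. One of the $J+1$ intervals $(M^jD,M^{j+1}D]$, $0\le j\le J$, contains none of the numbers $|\ell(\omega)|$. Call it $(R,MR]$, and let $S=\{\ell:|\ell(\omega)|\le R\}$.

Write $\omega=u+v$ with $u\in V_S^\perp$ and $v\in V_S$. Then $|\ell(u)|\le bR$ for all $\ell\in\mathcal A$, and $|\ell(v)|\ge(M-b)R\ge MR/2$ for $\ell\notin S$. In particular, no form outside $S$ vanishes identically on $V_S$. So both $w=v$ and $w=MRv_S$ satisfy

$$\ell(w)=0\quad(\ell\in S),\qquad|\ell(w)|\ge MR/2\quad(\ell\notin S).$$

*Step 2: passing to infinity.* For either $w$, consider the rational function $r(\lambda)=\Phi(u+\lambda w)$. Its value $r(\infty)$ is obtained by substituting $z_\ell(u)$ for $\ell\in S$ and zero for $\ell\notin S$. It is therefore the same for both choices of $w$.

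Each $\ell\notin S$ contributes a pole of order at most $D$ at $p_\ell=-\{\mathrm i+\ell(u)\}/\ell(w)$, and there are no other poles. These points satisfy

$$|p_\ell|\le4b/M\le\eta/2,\qquad0<|\mathrm{Im}\,p_\ell|\le2/(MD).$$

Multiply $r$ by $\prod\{(\lambda-p_\ell)/(\lambda-\bar p_\ell)\}^D$, the product being over those $\ell\notin S$ with $\mathrm{Im}\,p_\ell>0$. The result is bounded and holomorphic in the upper half-plane, with modulus at most $A$ on the real line. By the maximum principle, for $\mathrm{Im}\,\lambda\ge0$ and $|\lambda|\ge\eta$,

$$|r(\lambda)|\le A\prod_{\ell\notin S}\left(1+\frac{4|\mathrm{Im}\,p_\ell|}\eta\right)^D\le A\exp\left(\frac{8J}{M\eta}\right)\le eA.$$

The same argument applies in the lower half-plane. Schwarz's lemma for $\zeta\mapsto r(\eta/\zeta)-r(\infty)$ on the unit disc now gives $|r(1)-r(\infty)|\le2eA\eta=A/4$.

Using both choices of $w$, we obtain $|\Phi(\omega)|\le|\Phi(u+MRv_S)|+A/2$. Moreover,

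$$\|u+MRv_S\|_\infty\le\big(b+M\max_S\|v_S\|_\infty\big)M^JD=:C_dD.$$

Taking the supremum over $\omega$ completes the proof. ∎

### C.2. Matching moments at unobserved points

Fix an integer $K\ge2$ and a number $\Omega>0$. Let $\Theta$ be the compact set of parameters $\theta=(c_j,\alpha_j,\beta_j)_{j=1}^K$ with $|c_j|\le1/K$ and $|\alpha_j|,|\beta_j|\le\Omega$. On an interval $[0,T]$ define

$$g_\theta(t;T)=\sum_{j=1}^Kc_j\sin(\alpha_jt)\sin\{\beta_j(T-t)\}.\tag{C.1}$$

This function vanishes at both endpoints, is bounded by one, and has Lipschitz constant at most $2\Omega$.

For $\nu\ge1$, let $\tau_0,\ldots,\tau_\nu$ be independent standard exponentials with sum $T$. Put $t_i=\tau_0+\cdots+\tau_{i-1}$ and $G_{\theta,\nu}=(g_\theta(t_i;T))_{i=1}^\nu$. Let $\xi$ be a standard normal vector in $\mathbb R^\nu$. Random parameters, the gaps $\tau_j$ and $\xi$ are always taken to be independent.

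**Lemma 2.** *There are $C_0\ge1$ and $\delta\in(0,1]$, depending only on $K$, with the following property. For every integer $D\ge1$ and $\Omega=C_0D$, there are finitely supported probability measures $\pi_0,\pi_1$ on $\Theta$ such that, for all $1\le\nu\le D$, the vectors*

$$G_{\theta,\nu}\quad(\theta\sim\pi_0)\qquad\text{and}\qquad G_{\theta,\nu}+\sqrt\delta\,\xi\quad(\theta\sim\pi_1)$$

*have the same joint moments of total order at most $K$.*

*Proof.* Let $\psi=(\psi_1,\ldots,\psi_D)$, where $\psi_\nu$ is a real polynomial on $\mathbb R^\nu$ of degree at most $K$. Define

$$F_\psi(\theta)=\sum_{\nu=1}^D\mathrm E\,\psi_\nu(G_{\theta,\nu}),\qquad\|\psi\|=\max_{\theta\in\Theta}|F_\psi(\theta)|.$$

Write $\psi_\nu(x)=\sum_{q=0}^KB_{\nu,q}(x,\ldots,x)$ with $B_{\nu,q}$ symmetric and $q$-linear. For $\omega=(\alpha,\beta)\in\mathbb R^2$, let $\phi_\omega\in\mathbb R^\nu$ have coordinates $\sin(\alpha t_i)\sin\{\beta(T-t_i)\}$. Set

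$$\Phi_q^\psi(\omega_1,\ldots,\omega_q)=\sum_{\nu=1}^D\mathrm E\,B_{\nu,q}(\phi_{\omega_1},\ldots,\phi_{\omega_q}),\qquad\|\psi\|_*=\sum_{q=0}^K\sup_{\mathbb R^{2q}}|\Phi_q^\psi|.$$

Here $\Phi_0^\psi$ is a constant. The seminorm $\|\cdot\|$ involves only frequencies up to $\Omega$, whereas $\|\cdot\|_*$ involves all frequencies.

*Step 1: the seminorms are equivalent.* With $\omega_j=(\alpha_j,\beta_j)$,

$$F_\psi(\theta)=\sum_{q=0}^K\ \sum_{j_1,\ldots,j_q}c_{j_1}\cdots c_{j_q}\,\Phi_q^\psi(\omega_{j_1},\ldots,\omega_{j_q}).$$

Since $\sum_j|c_j|\le1$, we have $\|\psi\|\le\|\psi\|_*$.

For fixed frequencies in $[-\Omega,\Omega]$, $F_\psi$ is a polynomial of degree at most $K$ in $(c_1,\ldots,c_K)$, bounded by $\|\psi\|$ on $[-1/K,1/K]^K$. Its coefficients are therefore at most $C(K)\|\psi\|$ in absolute value. The coefficient of $c_1\cdots c_q$ is $q!\,\Phi_q^\psi(\omega_1,\ldots,\omega_q)$. Thus $|\Phi_q^\psi|\le C(K)\|\psi\|$ on $[-\Omega,\Omega]^{2q}$.

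For $q\ge1$, expand the sines into exponentials. Each resulting term has the form $\exp(\mathrm i\sum_{j=0}^\nu\ell_j\tau_j)$, where $\ell_j$ is a linear form in the $2q$ frequencies with coefficients in $\{-1,0,1\}$. Its expectation is $\prod_{j=0}^\nu(1-\mathrm i\ell_j)^{-1}$. So Lemma 1 applies to $\Phi_q^\psi$, with degree at most $D+1\le2D$. Taking $C_0=2\max_{1\le d\le2K}C_d$, we get

$$\|\psi\|\le\|\psi\|_*\le C'\|\psi\|,\tag{C.2}$$

where $C'$ depends only on $K$.

*Step 2: the Laplacian is bounded.* Let $\Delta$ act on each $\psi_\nu$, and let $e_i$ be the coordinate vectors. For $q\ge2$,

$$\Phi_{q-2}^{\Delta\psi}(\omega_1,\ldots,\omega_{q-2})=q(q-1)\sum_{\nu=1}^D\sum_{i=1}^\nu\mathrm E\,B_{\nu,q}(\phi_{\omega_1},\ldots,\phi_{\omega_{q-2}},e_i,e_i).$$

The gaps have a joint density. For any bounded measurable function $Z$ of the gaps and $\omega=(\alpha,\beta)$, the product formula for sines and the Riemann–Lebesgue lemma give

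$$\lim_{\alpha\to\infty}\lim_{\beta\to\infty}\mathrm E(Z\,\phi_{\omega,i}\,\phi_{\omega,j})=\tfrac14\,\mathbf 1(i=j)\,\mathrm EZ.$$

It follows that

$$\Phi_{q-2}^{\Delta\psi}(\omega_1,\ldots,\omega_{q-2})=4q(q-1)\lim_{\alpha\to\infty}\lim_{\beta\to\infty}\Phi_q^\psi(\omega_1,\ldots,\omega_{q-2},\omega,\omega).$$

Hence $\|\Delta\psi\|_*\le4K^2\|\psi\|_*$.

Define $(H\psi)_\nu(x)=\mathrm E\,\psi_\nu(x+\sqrt\delta\,\xi)$. On polynomials, $H=\sum_{j\ge0}(\delta/2)^j\Delta^j/j!$. By (C.2), a sufficiently small $\delta$ depending only on $K$ gives

$$\|H\psi-\psi\|\le(e^{2K^2\delta}-1)\,C'\|\psi\|\le\|\psi\|\qquad\text{for all }\psi.\tag{C.3}$$

*Step 3: separation.* Collect in one vector the moments of order at most $K$ of $G_{\theta,\nu}$ for all $\nu\le D$. Do the same for $G_{\theta,\nu}+\sqrt\delta\,\xi$. Both vectors are continuous in $\theta$, so the convex hulls of their ranges are compact. A common point of the two hulls provides $\pi_0$ and $\pi_1$.

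If the hulls were disjoint, a separating hyperplane would give $\psi$ with

$$\max_\Theta F_\psi<\min_\Theta F_{H\psi}.$$

Adding a constant to $\psi_1$ shifts both sides equally. We may therefore assume that $\max F_\psi=-\min F_\psi=\|\psi\|$. At a minimizer of $F_\psi$, (C.3) gives $F_{H\psi}\le-\|\psi\|+\|\psi\|=0\le\max F_\psi$. This is a contradiction. ∎

### C.3. The two priors

Apply Lemma 2 with $K=\lceil1/s\rceil$ and $D=\lceil2\log_2n\rceil$. Put

$$\Omega=C_0D,\qquad a=\tfrac12L(4n\Omega)^{-s},\qquad\sigma_0^2=1,\qquad\sigma_1^2=1+\delta a^2.$$

For large $n$ both variances lie in $[1,2]$.

Under hypothesis $h\in\{0,1\}$, the design is uniform, the errors are $N(0,\sigma_h^2)$, and $m$ is drawn as follows, independently of the design and the errors.

1. Cut $[0,\infty)$ into cells at the points of a Poisson process of rate $1/2$.
2. On each cell, let $g$ be the translate of (C.1), with $T$ the length of the cell and an independent $\theta\sim\pi_h$.
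3. Set $m(x)=a\,g(2\Gamma x)$, where $\Gamma$ is an independent Gamma$(n+1,1)$ variable.

Since $g$ vanishes at the cuts, it is Lipschitz on the whole half-line, and

$$|g(t)-g(t')|\le2\min(1,\Omega|t-t'|)\le2\Omega^s|t-t'|^s.$$

Thus $m\in\mathcal H(s,L)$ on the event $\{\Gamma\le2n\}$, whose probability tends to one.

Let $P_h$ be the marginal law of $Y$. The points $2\Gamma x_i$ are independent of $g$ and are distributed as the first $n$ points of a Poisson process of rate $1/2$. Extend this process, and the responses, to infinite sequences. Its superposition with the cuts is a unit-rate Poisson process, whose points are labelled as cuts or sampling points by independent fair coins.

Consequently the nonempty cells are i.i.d. Each contains $\nu\ge1$ sampling points with probability $2^{-\nu}$, and given $\nu$ its $\nu+1$ gaps are independent standard exponentials. Call the count $\nu$ together with the $\nu$ responses the *record* of the cell. Then $Y$ is a function of the first $n$ records.

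Given $\nu$, the responses in a record have the law of $aV_h+\xi'$. Here $V_0,V_1$ are the two vectors of Lemma 2, and $\xi'$ is an independent standard normal vector, with density $\varphi_\nu$. For fixed $v\in\mathbb R^\nu$, expand $\varphi_\nu(y-av)$ to order $K$ in $a$. The Taylor polynomial has degree at most $K$ in $v$. By rotation invariance, the remainder has $L^1(dy)$ norm at most

$$\frac{(a\|v\|_2)^{K+1}}{(K+1)!}\int_{\mathbb R}|\varphi_1^{(K+1)}|.$$

For $\nu\le D$, Lemma 2 shows that the Taylor polynomial has the same expectation at $v=V_0$ as at $v=V_1$. Also $\mathrm E\|V_h\|_2^{K+1}\le C\nu^{(K+1)/2}$. Summing over $\nu$ and over the $n$ records,

$$\mathrm{TV}(P_0,P_1)\le n\Big\{2^{-D}+Ca^{K+1}\sum_{\nu\ge1}2^{-\nu}\nu^{(K+1)/2}\Big\}\le n^{-1}+Cn^{1-s(K+1)}\to0.$$

Now condition both priors on $\{\Gamma\le2n\}$. They are then supported in $\mathcal N_s$, and the new marginal laws $P_0',P_1'$ still satisfy $\mathrm{TV}(P_0',P_1')\to0$. For any function $\hat\sigma^2$ of $Y$,

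$$\sup_{\mathcal N_s}\mathrm{MSE}(\hat\sigma^2)\ge\frac12\int\sum_{h=0}^1(\hat\sigma^2-\sigma_h^2)^2\,\min(dP_0',dP_1')\ge\frac{\delta^2a^4}4\{1-\mathrm{TV}(P_0',P_1')\}.$$

Since $a^4\ge c(n\log n)^{-4s}$, the theorem follows. ∎

## Appendix D. Proof of Theorem 4

Let $J=\lceil n^{2/5}\rceil$ and $U_i=F(x_i)$.

*Upper bound.* Split the indices into $J$ consecutive blocks whose sizes differ by at most one. Let $P$ be the projection onto vectors that are constant on blocks, and use the estimator $\|(I-P)Y\|_2^2/(n-J)$. Given the design, its MSE is

$$\frac{2\sigma^4+4\sigma^2b}{n-J}+b^2,\qquad b=\frac{\|(I-P)m_n\|_2^2}{n-J}.$$

The range of the $U_i$ in a block of size $n_j$ is distributed as $U_{n_j-1}$, so its fourth moment is at most $CJ^{-4}$. Since $m\circ F^{-1}$ has Lipschitz constant at most 2, Minkowski's inequality gives $\mathrm Eb^2\le CJ^{-4}$. The excess MSE is therefore at most $C(Jn^{-2}+n^{-1}J^{-2}+J^{-4})\le Cn^{-8/5}$.

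*Lower bound.* We use a two-parameter van Trees argument (Gill and Levit, 1995). By truncation, we may assume $\hat\sigma^2\in[1,2]$. Let $\chi(x)=\frac12\max\{0,\min(x,1-x)\}$, take $m(x)=x$, and set

$$F^{-1}(u)=u+J^{-1}\sum_{j=1}^J\zeta_j\,\chi(Ju-j+1),\qquad\zeta_j\in\{-1,0,1\}.$$

The slope lies in $[1/2,3/2]$, so these models belong to $\mathcal Q_0$.

Reveal the $U_i$ to the estimator and condition on them. Their law does not depend on the parameters. After subtracting $U_i$ from $y_i$, an orthogonal transformation turns the data into

$$Z_j=\zeta_j\mu_j+\sigma\xi_j\quad(j\le J),\qquad Z_j=\sigma\xi_j\quad(J<j\le n),$$

where the $\xi_j$ are independent standard normal and $\mu_j^2=J^{-2}\sum_i\chi(JU_i-j+1)^2$. Before conditioning, $\mu_j^2$ has mean $nJ^{-3}/48$ and variance at most $nJ^{-5}$. By Chebyshev's inequality, the event

$$\mathcal E=\{nJ^{-3}/96\le\mu_j^2\le nJ^{-3}\text{ for all }j\le J\}$$

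has probability $1-O(J^2/n)\to1$.

Give $v=\sigma^2\in[1,2]$ and $\tau\in[1/4,3/4]$ independent priors with fixed smooth densities $p_1,p_2$ that vanish at the endpoints and have finite Fisher information. Given $\tau$, let the $\zeta_j$ be independent, taking the values $\pm1$ with probability $\tau/2$ each. Given $(v,\tau)$, the density of $Z_j$, $j\le J$, relative to $N(0,v)$ is $1+\tau r_j$, where

$$r_j(z)=e^{-\mu_j^2/(2v)}\cosh(\mu_jz/v)-1.$$

Put $\rho_j=r_j/(1+\tau r_j)$ and

$$A=\frac vn\sum_{j=1}^n(\xi_j^2-1)+\frac{\{2v^2p_1(v)\}'}{n\,p_1(v)},\qquad B=\sum_{j=1}^J\rho_j(Z_j)+\frac{p_2'(\tau)}{p_2(\tau)}.$$

Integration by parts in $v$ and in $\tau$ gives $\mathrm E\{(\hat\sigma^2-v)A\}=\mathrm E(2v^2/n)$ and $\mathrm E\{(\hat\sigma^2-v)B\}=0$. Direct calculation gives $\mathrm EA^2=\mathrm E(2v^2/n)+O(n^{-2})$. Expanding $\mathrm E(\hat\sigma^2-v-A+\lambda B)^2\ge0$, we obtain for every real $\lambda$

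$$\mathrm E(\hat\sigma^2-v)^2-\mathrm E(2v^2/n)\ge2\lambda\,\mathrm E(AB)-\lambda^2\,\mathrm EB^2-Cn^{-2}.\tag{D.1}$$

Let $\mathrm E_0$ denote expectation under $N(0,v)$. Then

$$\mathrm E_0r_j^2=\cosh(\mu_j^2/v)-1,\qquad\mathrm E_0(r_j')^2=\mu_j^2v^{-2}\sinh(\mu_j^2/v),\qquad r_j''=\mu_j^2v^{-2}(1+r_j).$$

Also $1+\tau r_j\ge1/4$ and $(1+r_j)/(1+\tau r_j)\ge\min(1,1+r_j)\ge e^{-\mu_j^2/2}$.

On $\mathcal E$ we have $\max_j\mu_j\to0$ and $\sum_j\mu_j^4\le n^2J^{-5}\le1$, so $\mathrm EB^2\le C$. Moreover, for large $n$,

$$v^2\,\mathrm E\{\rho_j''(Z_j)\mid v,\tau\}=v^2\,\mathrm E_0\left\{\frac{r_j''}{1+\tau r_j}-\frac{2\tau(r_j')^2}{(1+\tau r_j)^2}\right\}\ge\mu_j^2\big(e^{-\mu_j^2/2}-24\sinh\mu_j^2\big)\ge\frac{\mu_j^2}2.$$

In $\mathrm E(AB)$, only the products of $\xi_j^2-1$ and $\rho_j(Z_j)$ with the same index contribute. Gaussian integration by parts gives, on $\mathcal E$,

$$\mathrm E(AB)=\frac1n\sum_{j=1}^J\mathrm E\{v^2\rho_j''(Z_j)\}\ge\frac1{192J^2}.$$

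In (D.1), take $\lambda$ to be a small constant multiple of $J^{-2}$ on $\mathcal E$, and zero otherwise. Averaging over the $U_i$ shows that the prior mean of the excess MSE is at least $cJ^{-4}-Cn^{-2}$. For large $n$ this is at least a constant multiple of $n^{-8/5}$. ∎

## References

Aronow, P.M., Lopatto, P., 2026. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Borwein, P., Erdélyi, T., 1996. Sharp extensions of Bernstein's inequality to rational spaces. Mathematika 43, 413–423.

Dai, W., Tong, T., Zhu, L., 2017. On the choice of difference sequence in a unified framework for variance estimation in nonparametric regression. Statist. Sci. 32, 455–468.

Dai, W., Tong, X., Tong, T., 2022. Optimal-$k$ difference sequence in nonparametric regression. arXiv:2211.15087.

Dobriban, E., Mukherjee, R., Robins, J.M., Wang, Z., 2026. Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

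Gasser, T., Sroka, L., Jennen-Steinmetz, C., 1986. Residual variance and residual pattern in nonlinear regression. Biometrika 73, 625–633.

Gill, R.D., Levit, B.Y., 1995. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1, 59–79.

Good, I.J., Toulmin, G.H., 1956. The number of new species, and the increase in population coverage, when a sample is increased. Biometrika 43, 45–63.

Hall, P., Kay, J.W., Titterington, D.M., 1990. Asymptotically optimal difference-based estimation of variance in nonparametric regression. Biometrika 77, 521–528.

Hall, P., Marron, J.S., 1990. On variance estimation in nonparametric regression. Biometrika 77, 415–419.

Lepski, O., Nemirovski, A., Spokoiny, V., 1999. On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields 113, 221–253.

Masry, E., 1980. Discrete-time spectral estimation of continuous-time processes: the orthogonal series method. Ann. Statist. 8, 1100–1109.

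Orlitsky, A., Suresh, A.T., Wu, Y., 2016. Optimal prediction of the number of unseen species. Proc. Natl. Acad. Sci. USA 113, 13283–13288.

Rice, J.A., 1984. Bandwidth choice for nonparametric regression. Ann. Statist. 12, 1215–1230.

Robins, J., Li, L., Tchetgen, E., van der Vaart, A., 2008. Higher order influence functions and minimax estimation of nonlinear functionals. IMS Collections 2, 335–421.

Shapiro, H.S., Silverman, R.A., 1960. Alias-free sampling of random noise. J. Soc. Indust. Appl. Math. 8, 225–248.

Shen, Y., Gao, C., Witten, D., Han, F., 2020. Optimal estimation of variance in nonparametric regression with random design. Ann. Statist. 48, 3589–3618.

Szegő, G., 1975. Orthogonal Polynomials, fourth ed. American Mathematical Society, Providence.

Tong, T., Wang, Y., 2005. Estimating residual variance in nonparametric regression using least squares. Biometrika 92, 821–830.

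Wang, L., Brown, L.D., Cai, T.T., Levine, M., 2008. Effect of mean on variance function estimation in nonparametric regression. Ann. Statist. 36, 646–664.

Wang, W., Yu, P., 2017. Asymptotically optimal differenced estimators of error variance in nonparametric regression. Comput. Statist. Data Anal. 105, 125–143.
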